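# Similarity-based Learning: A Converse via Transfer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a classifier can be learned from the values of a (dis)similarity function alone. Existing notions of *goodness* give sufficient conditions, and we prove a converse. Take any distribution-free assumption on the data that survives moving points of the same class closer together and points of different classes further apart. If any algorithm can learn under this assumption from finite-precision values, then a transfer function from one explicit one-parameter family makes the similarity good. A single landmarking algorithm therefore learns under all such assumptions.

The same converse holds for large margin classification in every normed space. Each norm thus has a critical margin: above it landmarking succeeds, and below it no algorithm can learn from distances. The critical margin is zero for $L_p$ with $1<p\le 2$, where distances give the same sample complexity as coordinates. It is positive for $\ell_p$ with $p>2$ and for every Schatten norm with $p\neq2$. We also give a norm for which the transfer function has to be tuned.

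## 1 Introduction

In many applications a learner has no usable coordinates for its data, only a procedure that compares two objects. If this procedure is a positive semi-definite (PSD) kernel, little is lost. A large margin classifier in the hidden Hilbert space can be learned from kernel values, with a sample size that does not depend on the dimension. Many natural similarities and distances are not of this kind.

Three lines of work address this gap. The first extends margin bounds to Banach and metric spaces [7, 8, 9]. There the learner knows the space and the position of each example in it. The second builds classifiers from distances [10, 11], with guarantees that rely on a Hilbertian metric or on covering numbers.

The third represents each point by its similarities to a few *landmarks*. Balcan and Blum [1] and Wang et al. [2] gave goodness conditions under which this works, and large margin kernels are known to be good [1, 4, 5]. Kar and Jain [3] argued that no fixed condition should be imposed. They indexed a family of conditions by a *transfer function*, which is then learned from data.

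All these conditions are sufficient ones. When they fail, we do not know whether the similarity is useless or whether a different algorithm would succeed. We know of no earlier converse for a given similarity function. (The universality result of [5] constructs a new similarity for a given class and distribution.)

We prove such a converse, against learners with unlimited computation. For every distribution-free, monotone assumption on the data, learnability is equivalent to the existence of a good transfer function. That function can always be taken to be a double exponential with one slope parameter. Tuning the slope gives one algorithm that works under every learnable monotone assumption. Its overhead is exponential, and we show that exponential overhead is unavoidable for any such algorithm.

We next prove the same equivalence for margin classification in an arbitrary normed space, although that assumption is not monotone. This determines how far the kernel trick extends. The only obstruction is a large, nearly equilateral set that a hyperplane splits in half with the given margin.

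Finally, we study specific norms and obtain polynomial bounds. In $L_p$ with $1<p\le2$, distances suffice to learn with $O(\gamma^{-p/(p-1)})$ examples at margin $\gamma$, which is optimal even with coordinates. In $\ell_p^n$ with $p>2$, there is a phase transition at a margin $\gamma^*\in(0,1)$. Above it, $O((\gamma-\gamma^*)^{-2})$ examples suffice. Below it, $e^{\Omega(n)}$ are needed at any fixed precision.

## 2 Methodology

A *problem* consists of a domain $\mathcal X$, a labeling $\ell:\mathcal X\to\{-1,+1\}$, and a symmetric dissimilarity $d:\mathcal X\times\mathcal X\to[0,2]$. We assume measurability throughout, but no triangle inequality. A similarity $K$ with values in $[-1,1]$ is covered by taking $d=1-K$.

Following [1], $K$ is $(\epsilon,\gamma)$-good for a distribution $\mathcal D$ if, for some weights $w:\mathcal X\to[0,1]$, a $1-\epsilon$ mass of points $x$ satisfies

$$\mathbb E_{z}[w(z)K(x,z)\mid \ell(z)=\ell(x)]\ \ge\ \mathbb E_{z}[w(z)K(x,z)\mid \ell(z)\ne\ell(x)]+\gamma. \tag{1}$$

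A converse must concern families of problems, since a learner for a single problem can have the answer built in. We describe a family by the finite samples it can produce. A *configuration* is a pair $(D,y)$ with $D\in[0,2]^{n\times n}$ symmetric and $y\in\{-1,+1\}^n$.

**Definition 1** (Criterion). *A criterion is a set $\mathcal C$ of configurations that is closed under resampling: if $(D,y)\in\mathcal C$ and $\pi:[n']\to[n]$ is any map, then $((D_{\pi(i)\pi(j)}),(y_{\pi(i)}))\in\mathcal C$. It is monotone if it is also closed under decreasing entries with $y_i=y_j$ and increasing entries with $y_i\ne y_j$. A problem satisfies $\mathcal C$ if every finite sequence of its points gives a configuration in $\mathcal C$.*

Closure under resampling says that the assumption is distribution-free. Monotonicity says that bringing a dissimilarity into closer agreement with the labels cannot spoil it. It is the analogue of Kleinberg's consistency axiom for clustering [6].

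**Definition 2** (Learnable criterion). *Let $m\ge1$ and $0<\eta\le1$. A criterion is $(m,\eta)$-learnable if some randomized learner has the following property. Take any problem satisfying the criterion, any symmetric $\tilde d$ with $|\tilde d-d|\le\eta$, and i.i.d. points $x_1,\dots,x_{m+1}$ from any distribution. Given all values $\tilde d(x_i,x_j)$ and the first $m$ labels, the learner predicts $\ell(x_{m+1})$ with error probability at most $1/4$. A criterion is learnable if this holds for some $m$ and $\eta$.*

The learner may depend on the criterion and has unlimited computation. Our algorithms clip $\tilde d$ to $[0,2]$, which does not increase its error.

**Definition 3** (Good transfer function). *A transfer function is a nonincreasing Lipschitz map $f:[0,2]\to[0,1]$. For $\kappa>0$, it is $\kappa$-good for $\mathcal C$ if every $(D,y)\in\mathcal C$ satisfies*

$$\frac1{n^2}\sum_{i,j=1}^n y_iy_j\,f(D_{ij})\ \ge\ \kappa. \tag{2}$$

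The similarity $f(d)$ need not be PSD, since (2) tests only coefficients whose signs agree with the labels. Appendix A shows that (2) implies (1), and compares this use of transfer functions with that of [3]. We will use the family

$$f_\lambda(r)=\exp\!\big(e^{\lambda(4-r)}-e^{4\lambda}\big),\qquad \kappa_\lambda=\exp(-e^{4\lambda}).$$

Two kinds of configuration obstruct learning. Both have $t\ge2$ points of each label.

- A *$(t,\eta)$-inversion* is one whose largest between-class entry is at most $\eta$ plus its smallest off-diagonal within-class entry.
- A *$(t,\eta)$-flat* configuration has zero diagonal, and all its other entries lie within $\eta$ of one number.

Inversions are related to the double simplices of Enflo [13, 14] and to the polar pairs of [15].

**Theorem 4.** *For a monotone criterion $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is learnable.*
2. *For some $t\ge 2$ and $\eta\in(0,1]$, $\mathcal C$ contains no $(t,\eta)$-inversion.*
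3. *$f_\lambda$ is $\kappa_\lambda$-good for $\mathcal C$ for all large $\lambda$.*
4. *Some transfer function is good for $\mathcal C$.*

*If $\mathcal C$ is $(m,\eta)$-learnable, then every $\lambda\ge(2/\eta)\ln(6m)$ works. The implications $2\Rightarrow3\Rightarrow4\Rightarrow1$ do not require monotonicity.*

The proof has two parts. The first extracts a forbidden configuration from an arbitrary learner. The second turns its absence into inequality (2).

**Lemma 5.** *An $(m,\eta)$-learnable criterion contains no $(t,\eta)$-flat configuration with $t>2m$. This also holds for $\eta=0$.*

*Proof.* Take the uniform distribution on such a configuration. Let $\tilde d$ be zero on the diagonal and constant off it. Fix the training sample and the learner's coins. The learner receives the same input for every test point outside the sample, and at least $t-m$ such points carry each label. Its error is therefore at least $(t-m)/2t>1/4$. □

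**Lemma 6.** *If a criterion contains no $(t,\eta)$-inversion, where $0<\eta\le 1$, then $f_\lambda$ is $\kappa_\lambda$-good for it whenever $\lambda\ge(2/\eta)\ln(2t)$.*

*Proof.* Fix a configuration $(D,y)$ in the criterion, and put $T=t^2$. For independent uniform indices $i,j$, let

$$s(r)=\Pr[y_i=y_j,\ D_{ij}\le r],\qquad c(r)=\Pr[y_i\ne y_j,\ D_{ij}\le r].$$

We first show that close pairs with different labels force closer pairs with equal labels. Let $W(a,b)$ be the indicator that $y_a=1$, $y_b=-1$ and $D_{ab}\le r$, so that $\mathbb EW=c(r)/2$. Draw independent uniform indices $a_1,\dots,a_t,b_1,\dots,b_t$. As in the Kővári–Sós–Turán argument [16], two applications of Jensen's inequality give

$$\mathbb E\prod_{k,l}W(a_k,b_l)\ \ge\ \Big(\mathbb E_b\big(\mathbb E_aW(a,b)\big)^t\Big)^t\ \ge\ (c(r)/2)^T.$$

When the product equals $1$, the sampled configuration has $t$ points of each label and is not an inversion. Hence one of its $t(t-1)$ within-class pairs has dissimilarity below $r-\eta$. A union bound gives $(c(r)/2)^T\le T\,s(r-\eta)$. Since $T^{1/T}<3/2$,

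$$c(r)\le 3\,s(r-\eta)^{1/T}. \tag{3}$$

We now weight the scales so steeply that the gain at $r-\eta$ pays for the loss at $r$. Put $u(r)=e^{\lambda(4-r)}$, $F=e^u$ and $\phi=-F'=\lambda ue^u$. Note that $\lambda\ge1$. For $r\le3$ we have $u\ge\max(\lambda,e)$, and therefore $e^u\le\phi\le e^{2u}$ and $48\le e^{2u}$. Since $e^{\lambda\eta}\ge4T$,

$$(48\,\phi(r))^T\le e^{4Tu(r)}\le e^{u(r-\eta)}\le\phi(r-\eta).$$

Combining this with (3) and the inequality $v\le1+v^T$ for $v\geq 0$, we get

$$16\,\phi(r)c(r)\ \le\ 48\,\phi(r)s(r-\eta)^{1/T}\ \le\ 1+\phi(r-\eta)s(r-\eta).$$

Let $I=\int_0^3\phi s$. As $s$ vanishes on negative arguments, integration gives $16\int_0^3\phi c\le3+I$. Also $s\ge1/2$ on $[2,3]$, so $I\ge e^e/2>7$. Writing $F(D_{ij})=F(3)+\int_{D_{ij}}^3\phi$, we obtain

$$\mathbb E[y_iy_jF(D_{ij})]=F(3)(\mathbb Ey_i)^2+\int_0^3\phi\,(s-c)\ \ge\ \frac{15I-3}{16}\ \ge\ 1.$$

Dividing by $F(0)=1/\kappa_\lambda$ proves the lemma. □

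*Proof (of Theorem 4).* Suppose $\mathcal C$ is $(m,\eta)$-learnable and contains a $(3m,\eta)$-inversion. Let $r$ be its smallest off-diagonal within-class entry. Lower all such entries to $r$, lower the diagonal to $0$, and raise to $r$ every between-class entry that is below $r$. The result lies in $\mathcal C$ by monotonicity and is $(3m,\eta)$-flat, contradicting Lemma 5. This proves $1\Rightarrow2$.

Lemma 6 gives $2\Rightarrow3$ and the stated range of $\lambda$. The implication $3\Rightarrow4$ is immediate, and $4\Rightarrow1$ is Lemma 7 below. □

### 2.1 Selecting landmarks

Condition (2) is all that Novikoff's analysis of the perceptron [17] needs. The resulting rule resembles the diversity heuristic of [3], with similarities signed by labels. A point becomes a landmark when its total signed similarity to the current landmarks is not positive.

**Algorithm 1** SELECT($f$)

1. Start with an empty list $L$.
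2. On receiving $x$, predict the sign of $g(x)=\sum_{z\in L}\ell(z)f(\tilde d(x,z))$.
3. If $\ell(x)g(x)\le0$, append $x$ to $L$. Return to step 2.

**Lemma 7.** *Suppose (2) holds for all configurations formed with $\tilde d$. Then on any sequence of examples, SELECT stores at most $1/\kappa$ landmarks and makes at most $1/\kappa$ mistakes. Consequently, a criterion with a $\kappa$-good transfer function is learnable with $O(1/\kappa)$ examples.*

*Proof.* Let $\Phi=\sum_{z,z'\in L}\ell(z)\ell(z')f(\tilde d(z,z'))$. Appending $x$ increases $\Phi$ by $2\ell(x)g(x)+f(\tilde d(x,x))\le1$. Hence $\kappa|L|^2\le\Phi\le|L|$. Every mistake appends a point, which proves the first claim.

For the second, choose $\eta$ with $\eta\,\mathrm{Lip}(f)\le\kappa/2$. Then (2) holds for $\tilde d$ with $\kappa/2$ in place of $\kappa$. Run SELECT on the first $i$ examples, with $i$ uniform in $\{0,\dots,m\}$, and use the resulting classifier. Its expected error is the expected fraction of mistakes in $m+1$ i.i.d. rounds, which is at most $2/(\kappa(m+1))$. □

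### 2.2 Learning the transfer function

The family $f_\lambda$ does not depend on the criterion, so the learner need not know which criterion holds.

**Algorithm 2** TUNE

1. For $\lambda=1,2,\dots$, run a fresh copy of SELECT($f_\lambda$) on the incoming examples.
2. Move to the next $\lambda$ as soon as $|L|>1/\kappa_\lambda$.

**Theorem 8.** *Suppose a problem has no $(t,\eta)$-inversion, where $0<\eta\le1$, and $|\tilde d-d|\le\eta/4$. On any sequence of examples, TUNE makes at most $2\exp\big(55(2t)^{16/\eta}\big)$ mistakes. This applies, with $t=3m$, under every $(m,\eta)$-learnable monotone criterion.*

*Proof.* The configurations formed with $\tilde d$ make up a criterion with no $(t,\eta/2)$-inversion. By Lemmas 6 and 7, TUNE never passes $\lambda^*=\lceil(4/\eta)\ln(2t)\rceil$. The number of mistakes is thus at most

$$1/\kappa_{\lambda^*}+\sum_{\lambda<\lambda^*}(1+1/\kappa_\lambda)\le2/\kappa_{\lambda^*}.$$

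Finally, $e^{4\lambda^*}\le55(2t)^{16/\eta}$. □

For monotone criteria, learnability from i.i.d. samples therefore implies learnability from adversarial sequences. At fixed precision the bound is $\exp(\mathrm{poly}(m))$. No learner that is ignorant of the criterion can do better than $\exp(\Omega(m))$.

**Theorem 9.** *For each $N\geq 2$ there is a family of monotone criteria, each $(O(\log N),1/3)$-learnable, with the following property. A single learner with error at most $1/4$ under all of them needs $N/2$ examples, even if it sees exact values.*

*Proof.* Let $k=\lceil15\ln N\rceil$. Draw a symmetric $N\times N$ matrix $D$ with zero diagonal and independent uniform entries in $\{1,2\}$ above it. Consider two $k\times k$ blocks, with ordered rows and columns, that together use $2k^2$ distinct unordered off-diagonal pairs. The first dominates the second entrywise with probability $(3/4)^{k^2}$. Since $N^{4k}(3/4)^{k^2}<1$, we can fix $D$ so that no such domination occurs.

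For each labeling $y$ of $[N]$, let $\mathcal C_y$ consist of all configurations obtained from $(D,y)$ by a resampling followed by monotone changes. This is a monotone criterion. For a random $y$ and the uniform distribution on $[N]$, a single learner with $m'$ examples has error at least $(1-m'/N)/2$. This gives the lower bound.

It remains to learn $\mathcal C_y$ when $y$ is known. Given the observed matrix $\tilde D$, let $\mathcal H$ be the set of labelings $\sigma=y\circ\pi$, where $\pi:[m+1]\to[N]$ satisfies

$$\tilde D_{ij}\le D_{\pi(i)\pi(j)}+\tfrac13\ \text{ if }\sigma_i=\sigma_j,\qquad \tilde D_{ij}\ge D_{\pi(i)\pi(j)}-\tfrac13\ \text{ otherwise}.$$

The true labeling lies in $\mathcal H$. Suppose $\mathcal H$ shatters a disjoint union $I_1\cup I_2$ of two sets of size $k$. Any two of these indices get opposite labels under some $\sigma$, so $\tilde D_{ij}\ge2/3$ between them. Every admissible $\pi$ is therefore injective on $I_1\cup I_2$.

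Take $\pi$ labeling both sets $+1$, and $\pi'$ labeling $I_1$ by $+1$ and $I_2$ by $-1$. Then $D_{\pi(i)\pi(j)}\ge D_{\pi'(i)\pi'(j)}-2/3$ on $I_1\times I_2$. The two blocks share no pair, because their labels differ. Since the entries are integers, this is a forbidden domination. Thus $\mathcal H$ has VC dimension less than $2k$.

The one-inclusion theorem [18] states that a class of VC dimension $v$ on a finite set has a rule for predicting any one label from the others that errs on at most $v$ positions of each member. Apply this rule after randomly permuting the $m+1$ positions. The error probability is at most $2k/(m+1)$, so $m=8k$ suffices. □

### 2.3 Working with normed spaces

Let $X$ be a real normed space with closed unit ball $B_X$. For $\gamma>0$, the *margin criterion* $\mathcal M(X,\gamma)$ consists of the configurations $((\|x_i-x_j\|),y)$ with $x_i\in B_X$ such that

$$y_i(w(x_i)+b)\ge\gamma\quad\text{for all }i,$$

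for some $w\in B_{X^*}$ and $b\in\mathbb R$. The learner may know $X$, but it sees only distances.

**Theorem 10.** *For every normed space $X$ and every $\gamma>0$, the four statements of Theorem 4 are equivalent for $\mathcal M(X,\gamma)$. They hold if and only if, for some $t$ and some $\eta>0$, $\mathcal M(X,\gamma)$ contains no $(t,\eta)$-flat configuration.*

Distances in $X$ cannot be changed one at a time, so we need a substitute for monotonicity.

**Lemma 11.** *If $\mathcal M(X,\gamma)$ contains $(t,\eta)$-inversions for all $t$ and all $\eta>0$, then it contains $(t,\eta)$-flat configurations for all $t$ and all $\eta>0$.*

*Proof.* Fix $n\ge2$ and $0<\delta<\gamma$. By the bipartite Ramsey theorem, there is an $n'$ such that every coloring of $[n']\times[n']$ with $\lceil1/\delta\rceil+1$ colors has a monochromatic $n\times n$ block.

Start from a $(t,\delta)$-inversion with $t$ large. By Ramsey's theorem, it contains positive points $x_1,\dots,x_{n'}$ with mutual distances in $[\alpha,\alpha+\delta]$ and negative points $z_1,\dots,z_{n'}$ with mutual distances in $[\beta,\beta+\delta]$. Here $\alpha$ and $\beta$ are the respective minima. Put $r=\min(\alpha,\beta)$. All distances $\|x_i-z_j\|$ lie in $[2\gamma,r+\delta]$, and in particular $r>0$.

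For $u\in[0,1]$, shrink the two classes by setting

$$x_i(u)=x_1+\frac{ur}{\alpha}(x_i-x_1),\qquad z_j(u)=z_1+\frac{ur}{\beta}(z_j-z_1).$$

These points lie in the convex hulls of their classes. They therefore stay in $B_X$, keep margin $\gamma$, and have between-class distances at most $r+\delta$. Their within-class distances lie in $[ur,ur+\delta]$.

The function $g_{ij}(u)=\|x_i(u)-z_j(u)\|-ur$ is $6$-Lipschitz, with $g_{ij}(0)\ge2\gamma>\delta$ and $g_{ij}(1)\le\delta$. So $g_{ij}(u_{ij})=\delta$ for some $u_{ij}$. Color $(i,j)$ by $u_{ij}$ rounded down to a multiple of $\delta$. On a monochromatic $n\times n$ block of color $u$, we have $|g_{ij}(u)|\le7\delta$. The corresponding points $x_i(u)$ and $z_j(u)$ form an $(n,7\delta)$-flat configuration. □

*Proof (of Theorem 10).* By Lemma 5, learnability excludes flat configurations for some $(t,\eta)$. By Lemma 11, this excludes inversions for some $(t',\eta')$. The implications $2\Rightarrow3\Rightarrow4\Rightarrow1$ of Theorem 4 close the cycle. □

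Define the *critical margin*

$$\gamma^*(X)=\inf\{\gamma>0:\mathcal M(X,\gamma)\text{ is learnable}\}\in[0,1].$$

Below $\gamma^*(X)$, no algorithm learns from distances. Above it, TUNE makes a bounded number of mistakes without being told $X$ or $\gamma$.

## 3 Results for specific distances

Table 1 summarizes this section. Every space in it has nontrivial Rademacher type, so its margin classifiers are learnable *from coordinates* at every positive margin [7].

| Space | Critical margin | One transfer function for all margins |
|---|---|---|
| $L_p$, $1<p\le2$ | $0$ | yes: $e^{-r^p}$ |
| $\ell_2\oplus_2\ell_1^2$ | $0$ | no |
| $\ell_p$, $2<p<\infty$, under any equivalent norm | positive | no |
| Schatten class $S_p$, $1<p<\infty$, $p\ne2$ | positive | no |

Table 1: Learning margin classifiers from distances.

### 3.1 Distances that lose nothing

Schoenberg [12] showed that $e^{-\|x-x'\|^p}$ is PSD on $L_p$ for $p\le2$. We show that it also retains the margin, with the best possible exponent.

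**Theorem 12.** *Let $1<p\le2$ and $q=p/(p-1)$, and let $X$ be a subspace of an $L_p$ space. For $\gamma\le1$, the function $f(r)=e^{-r^p}$ is $c_p\gamma^q$-good for $\mathcal M(X,\gamma)$, where $c_p>0$ depends only on $p$.*

By Lemma 7, $O(\gamma^{-q})$ examples suffice. This is optimal for $\ell_p$ even with coordinates, since every labeling of $\lfloor\gamma^{-q}\rfloor$ basis vectors has margin $\gamma$.

*Proof.* Constants below depend only on $p$. Let $k(x,x')=\|x\|^p+\|x'\|^p-\|x-x'\|^p$. We claim that for $x_i\in B_X$ and $\sum|\alpha_i|\le1$,

$$\sum_{i,j}\alpha_i\alpha_jk(x_i,x_j)\ \ge\ c\,\Big\|\sum_i\alpha_ix_i\Big\|^q. \tag{4}$$

For $p=2$ this holds with $c=2$. For $p<2$, first consider scalars $s_i$, and set

$$N=\sum\alpha_i\alpha_jk(s_i,s_j),\qquad A=\Big|\sum\alpha_is_i\Big|,\qquad M=\sum|\alpha_i||s_i|^p.$$

The identity $|s|^p=a_p\int_0^\infty(1-\cos\xi s)\,\xi^{-1-p}\,d\xi$, with $a_p>0$, gives

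$$k(s,s')=a_p\int_0^\infty\big[(1-\cos\xi s)(1-\cos\xi s')+\sin\xi s\,\sin\xi s'\big]\,\xi^{-1-p}\,d\xi.$$

Hence $N\ge a_p\int_0^\infty S(\xi)^2\xi^{-1-p}d\xi$, where $S(\xi)=\sum\alpha_i\sin\xi s_i$.

Suppose $A>0$. Since $|\sin v-v|\le2|v|^p$, we have $|S(\xi)|\ge\xi A-2\xi^pM\ge\xi A/2$ for $\xi\le\xi_0=(A/4M)^{1/(p-1)}$. Integrating up to $\xi_0$ gives $N\ge c'A^2\xi_0^{2-p}$, that is,

$$A^p\le C\,N^{p-1}M^{2-p}.$$

This also holds when $A=0$. Apply it to $s_i=x_i(\omega)$ and integrate over $\omega$. Hölder's inequality and the bound $\int M\le1$ give (4).

In particular $k$ is PSD, so $e^k-1-k$ is PSD by the Schur product theorem. Also $e^{-\|x-x'\|^p}=e^{-\|x\|^p}e^{-\|x'\|^p}e^{k(x,x')}$. With $\alpha_i=y_ie^{-\|x_i\|^p}/n$, the left side of (2) is therefore at least

$$\Big(\sum\alpha_i\Big)^2+c\,\Big\|\sum\alpha_ix_i\Big\|^q.$$

If only one label occurs, the first term is at least $e^{-2}$. Otherwise $|b|\le1$, and

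$$\gamma/e\le\sum\alpha_i(w(x_i)+b)\le\Big\|\sum\alpha_ix_i\Big\|+\Big|\sum\alpha_i\Big|.$$

One of the last two terms is at least $\gamma/2e$. Since $q\ge2$, the theorem follows. □

### 3.2 Distances with a phase transition

Many distances add up contributions from separate blocks of features. These are the norms of the sums $\ell_p(E)$, where $E\neq\{0\}$ is a normed space and $1\le p<\infty$. For finitely supported distributions $P,Q$, define the *energy* [23]

$$\mathcal E(P,Q)=2\,\mathbb E\|x-z\|^p-\mathbb E\|x-x'\|^p-\mathbb E\|z-z'\|^p,$$

where $x,x'\sim P$ and $z,z'\sim Q$ are independent.

**Theorem 13.** *Suppose some pair of distributions on $B_E$ has energy $-\beta<0$. Then $X=\ell_p(E)$ has critical margin $\gamma^*>0$, and the following hold.*

1. *Let $0<\gamma<\gamma^*$. There is a $c>0$ such that, for all large $n$ and all $\eta$, $(m,\eta)$-learning $\mathcal M(\ell_p^n(E),\gamma)$ requires $m\ge e^{c\eta^2n}/6$. In $X$ itself, no sample size suffices even with exact distances.*
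2. *Let $\gamma^*<\gamma\le1$ and $\theta=2^{-p-3}\beta(\gamma-\gamma^*)$. Then $f(r)=1-\theta(r/2)^p$ is $\theta^2$-good for $\mathcal M(X,\gamma)$.*

Call $(P,Q)$ a *$\gamma$-pair* in a space $Y$ if both are supported in $B_Y$ and some $w\in B_{Y^*}$ has $w(x)-w(z)\ge2\gamma$ on their supports.

**Lemma 14.** *Under the hypothesis of Theorem 13, if $Y$ has a $\gamma$-pair of energy at most $\epsilon$, where $\epsilon\ge0$, then $Y\oplus_pE$ has a $\frac{\gamma\beta}{\beta+\epsilon}$-pair of energy zero.*

*Proof.* Let $\mathcal E$ be the energy of the given pair. If $\mathcal E<0$, shrink each distribution continuously to one of its own support points. This preserves the margin and ends at positive energy, so the energy passes through zero.

If $\mathcal E\ge0$, let $\tau=\mathcal E/(\beta+\mathcal E)$. Scale the given pair by $(1-\tau)^{1/p}$, scale the pair in $E$ by $\tau^{1/p}$, and take product distributions. The energy is $(1-\tau)\mathcal E-\tau\beta=0$, and the margin is at least $(1-\tau)\gamma$. □

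**Lemma 15.** *Suppose $Y$ has a $\gamma$-pair of energy zero. Then $(m,\eta)$-learning $\mathcal M(\ell_p^{2k}(Y),\gamma)$ requires $m\ge\frac16\exp(k\eta^2\gamma^{2p-2}/2)$. Moreover, $\mathcal M(\ell_p(Y),\gamma)$ contains $(t,0)$-flat configurations for every $t$.*

*Proof.* Draw $t$ positive points of the form $(2k)^{-1/p}(x_1,\dots,x_k,z_1,\dots,z_k)$, with all $x_i\sim P$ and $z_i\sim Q$ independent. Draw $t$ negative points in the same way, with the two halves exchanged. These points lie in the unit ball. The functional $(2k)^{1/p-1}(w,\dots,w,-w,\dots,-w)$ has norm at most $1$ and separates them with margin $\gamma$.

Let $d$ be the distance between two of these points. Then $d^p$ is an average of $2k$ independent variables in $[0,2^p]$. Because the energy is zero, its mean is $r^p:=\mathbb E\|x-z\|^p$ whether or not the labels agree. Since $r\ge2\gamma$ and $|d-r|\le|d^p-r^p|/r^{p-1}$, Hoeffding's inequality gives

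$$\Pr[|d-r|>\eta]\le2\exp(-k\eta^2\gamma^{2p-2}).$$

There are fewer than $2t^2$ pairs. So a $(t,\eta)$-flat configuration exists whenever $4t^2\le\exp(k\eta^2\gamma^{2p-2})$. Lemma 5 with $t=3m$ gives the first claim.

For the second, take $k=1$ and regard the $2t$ random points as functions on their finite sample space $\Omega$. In $L_p(\Omega;\ell_p^2(Y))$, which embeds isometrically in $\ell_p(Y)$, their mutual distances are exactly $r$. The expectation of the functional above separates them with margin $\gamma$. □

*Proof (of Theorem 13).* The space $\ell_p(X\oplus_pE)$ is isometric to $X$. Lemmas 5, 14 and 15 therefore show that if $X$ has a $\gamma$-pair of energy at most $\epsilon$, where $\epsilon\geq0$, then

$$\gamma^*\ge\gamma\beta/(\beta+\epsilon). \tag{5}$$

Taking point masses at two opposite unit vectors gives $\gamma^*>0$.

*Part 1.* Choose $\gamma'\in(\gamma,\gamma^*)$. By Theorem 10, there are $(t,\delta)$-flat configurations at margin $\gamma'$ for all $t$ and $\delta$. The uniform distributions on their two classes have energy $O(\delta+1/t)$. Truncating to finitely many coordinates changes the margin and the energy arbitrarily little. Lemma 14 then gives a $\gamma$-pair of energy zero in some $\ell_p^{n_0}(E)$. Apply Lemma 15 with $k=\lfloor n/2n_0\rfloor$, and Lemma 5 for the claim about exact distances.

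*Part 2.* By (5), every $\gamma$-pair in $X$ has energy at least $\beta(\gamma-\gamma^*)=2^{p+3}\theta$. Consider a configuration with class distributions $P,Q$ and mean label $u$. The left side of (2) is the double integral of $f(d)$ against the signed measure

$$\sigma=\tfrac12(P-Q)+\tfrac u2(P+Q).$$

Since $0\le(d/2)^p\le1$, expanding gives

$$-\iint(d/2)^p\,d\sigma\,d\sigma\ \ge\ 2^{-p-2}\mathcal E(P,Q)-|u|/2-u^2\ \ge\ 2\theta-2|u|.$$

So the left side of (2) is at least $u^2+\theta(2\theta-2|u|)\ge\theta^2$. If only one label occurs, it is at least $1-\theta\geq\theta^2$, because $\beta\le2^{p+1}$ gives $\theta\le1/4$. □

For $\ell_p$ with $2<p<\infty$, the range in part 2 is nonempty. As $\gamma\to1$, uniform convexity forces the diameter of one class to zero, which excludes flat configurations.

**Corollary 16.**

1. *$\gamma^*(\ell_p(E))=0$ if and only if $1<p\le2$ and $E$ is linearly isometric to a subspace of an $L_p$ space.*
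2. *For $1\le p<\infty$, $\gamma^*(S_p)=0$ if and only if $p=2$.*
3. *A Banach space $X$ with $\gamma^*(X)=0$ is superreflexive and has cotype $q$ for every $q>2$.*

*Proof.* 1. Sufficiency is Theorem 12. For $p=1$, unit vectors in distinct coordinates form flat configurations at margin $1$. For $p>2$, the point mass at $0$ and the uniform distribution on two opposite unit vectors have energy $2-2^{p-1}<0$. For $1<p\le2$, a normed space embeds linearly and isometrically in an $L_p$ space exactly when all energies are nonnegative [19]. In the last two cases Theorem 13 gives necessity.

2\. The space $S_2$ is a Hilbert space. Block diagonal matrices give a copy of $\ell_p(S_p^N)$ in $S_p$, so it remains to find negative energy for $p<2$. Its existence is known [20], and here is a short example.

Let $\Gamma_1,\dots,\Gamma_n$ be anticommuting real symmetric matrices with $\Gamma_i^2=I$. Let $P$ and $Q$ be uniform on $\{\Gamma_i\otimes I\}$ and $\{I\otimes\Gamma_j\}$, scaled to unit norm. Within-class distances equal $\sqrt2$. Before scaling, a between-class difference has half its singular values equal to $2$ and the rest equal to $0$. The energy is thus $2^p-2(1-1/n)2^{p/2}$, which is negative for large $n$.

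3\. If $X$ fails some cotype above $2$, the Maurey–Pisier theorem [21] gives a finite $q>2$ such that $X$ contains $(1+\delta)$-isomorphic copies of $\ell_q^n$ for all $n$ and $\delta$. The flat configurations of $\ell_q$ transfer to $X$ with arbitrarily small loss, and their functionals extend by Hahn–Banach. Hence $\gamma^*(X)>0$.

If $X$ is not superreflexive, James's theorem [22] gives, for each $n$, points $x_1,\dots,x_n\in B_X$ and functionals $w_1,\dots,w_n\in B_{X^*}$ with $w_i(x_j)=\frac12\mathbf 1[i\le j]$. These are $n$ thresholds at margin $1/4$. Binary search forces $\lfloor\log_2n\rfloor$ mistakes on any deterministic online learner. By Lemma 7 and Theorem 10, $\gamma^*(X)\ge1/4$. □

### 3.3 A distance that requires tuning

Among $\ell_p$-sums, distances suffice at all margins only when they yield a kernel. This is false for general norms. Let $Z=\ell_2\oplus_2\ell_1^2$, with norm $\|(h,u)\|^2=\|h\|_2^2+(|u_1|+|u_2|)^2$.

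**Theorem 17.** *We have $\gamma^*(Z)=0$, but no single transfer function is good for $\mathcal M(Z,\gamma)$ for every $\gamma>0$.*

*Proof.* Suppose there are $(t,\delta)$-flat configurations at margin $\gamma$ for all $t$ and $\delta$. By the pigeonhole principle, for large $t$ we can keep $n$ points of each class whose planar components lie within $\delta$ of points $u_+$ and $u_-$ respectively. Replace those components by $u_\pm$.

With exponent $2$, the energy of the two classes is now exactly twice the squared norm of the difference of their means. It is therefore at least $8(\gamma-\delta)^2$. Flatness makes it $O(\delta+1/n)$, which is a contradiction for small $\delta$ and large $n$. So $\gamma^*(Z)=0$ by Theorem 10.

Now fix a transfer function $f$, and let $g(s)=f(\sqrt s)$. If $g$ is constant on $[0,2]$, two oppositely labeled points at distance $1$ make the left side of (2) zero. Otherwise $g'(s)<0$ for some $s\in(0,2)$.

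Take $4n$ points $(\sqrt{s/2}\,e_i,\ \theta u_i)$, with $n$ of the $u_i$ at each corner of $\{0,1\}^2$. Label them by the parity of the corner. For small $\theta$ they lie in $B_Z$, and the functional $(4n)^{-1/2}\sum y_ie_i$ separates them with positive margin. As $n\to\infty$, the left side of (2) tends to

$$\tfrac14\big[g(s)+g(s+4\theta^2)-2g(s+\theta^2)\big]=\tfrac12\theta^2g'(s)+o(\theta^2).$$

This is negative for small $\theta$. In this case $f(d)$ also fails to be PSD. □

### 3.4 Discussion

Theorems 4, 10 and 17 support the proposal of [3] to learn the transfer function. For monotone criteria and for margins in normed spaces, tuning succeeds whenever any method does, and it cannot always be avoided.

The converse concerns distribution-free, noise-free assumptions. In full generality it gives finite bounds rather than efficient ones. Theorem 9 rules out a polynomial overhead, but a gap remains between $\exp(\Omega(m))$ and the bound of Theorem 8.

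## References

[1] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. *ICML*, 2006.

[2] L. Wang, C. Yang and J. Feng. On learning with dissimilarity functions. *ICML*, 2007.

[3] P. Kar and P. Jain. Similarity-based learning via data driven embeddings. *NIPS*, 2011.

[4] N. Srebro. How good is a kernel when used as a similarity measure? *COLT*, 2007.

[5] M.-F. Balcan, A. Blum and N. Srebro. Improved guarantees for learning via similarity functions. *COLT*, 2008.

[6] J. Kleinberg. An impossibility theorem for clustering. *NIPS*, 2002.

[7] L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. *Theoret. Comput. Sci.*, 2001.

[8] Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[9] G. Ivanov, A. Jung and M. Naszódi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.

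[10] M. Hein, O. Bousquet and B. Schölkopf. Maximal margin classification for metric spaces. *J. Comput. System Sci.*, 2005.

[11] U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 2004.

[12] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

[13] P. Enflo. On a problem of Smirnov. *Ark. Mat.*, 1969.

[14] C. Lennard, A. Tonge and A. Weston. Generalized roundness and negative type. *Michigan Math. J.*, 1997.

[15] R. David, Karthik C. S. and B. Laekhanukit. On the complexity of closest pair via polar-pair of point-sets. *SIAM J. Discrete Math.*, 2019.

[16] T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.

[17] A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.

[18] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.*, 1994.

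[19] J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 1966.

[20] A. Dahma and C. Lennard. Generalized roundness of the Schatten class $C_p$. *J. Math. Anal. Appl.*, 2014.

[21] B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.

[22] R. C. James. Some self-dual properties of normed linear spaces. *Ann. of Math. Studies* 69, 1972.

[23] G. Székely and M. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 2013.

## A Comparison with the models of Balcan-Blum and Kar-Jain

A good transfer function yields a good similarity in the sense of [1], so random landmarks work as well as selected ones. The argument follows the SVM duality proof for kernels in [4], but it does not need convexity.

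**Proposition 18.** *Let $f$ be $\kappa$-good for $\mathcal C$. For every problem satisfying $\mathcal C$, every distribution $\mathcal D$ giving positive mass to both labels, and every $\epsilon>0$, the similarity $K=f(d)$ is $(\epsilon,\epsilon\kappa)$-good in the sense of (1).*

*Proof.* Averaging (2) over i.i.d. samples of growing size shows that $\mathbb E[\ell(x)\ell(z)K(x,z)]\ge\kappa$ for independent $x,z$ from any distribution.

For $w\in L_2(\mathcal D)$, put $G_w(x)=\ell(x)\mathbb E_z[w(z)\ell(z)K(x,z)]$. Maximize

$$\epsilon\kappa\,\mathbb Ew-\tfrac12\mathbb E[wG_w]\qquad\text{over }0\le w\le1.$$

The feasible set is weakly compact and $w\mapsto G_w$ is a compact self-adjoint operator, so a maximizer $w$ exists. It satisfies $\mathbb E[(\epsilon\kappa-G_w)(v-w)]\le0$ for all feasible $v$. Hence $G_w\ge\epsilon\kappa$ almost everywhere on $\{w<1\}$.

Taking $v=0$ gives $\mathbb E[wG_w]\le\epsilon\kappa\,\mathbb Ew$. Goodness, applied to $\mathcal D$ reweighted by $w$, gives $\mathbb E[wG_w]\ge\kappa(\mathbb Ew)^2$. Thus $\Pr[w=1]\le\mathbb Ew\le\epsilon$. Multiplying $w(z)$ by the probability of the class of $z$ gives weights that satisfy (1). □

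In [2, 3] the transfer function acts on the *difference* of the dissimilarities to two landmarks. We apply it to each dissimilarity separately, and the converse requires this change.

To see why, take an atomless distribution on both classes. Let $d(x,x)=0$ and $d(x,z)=\rho(x)+\rho(z)$ for $x\ne z$, where $\rho=1/2$ on positive points and $\rho=1$ on negative points. This problem has no $(2,1/4)$-inversion, and monotone changes cannot create one. So it satisfies a learnable monotone criterion. However, for any landmarks $x^+$ and $x^-$ with opposite labels, $d(x,x^-)-d(x,x^+)=1/2$ for almost every $x$. An embedding built from such differences is constant for every transfer function.
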